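# Task Assignment for Multiplayer Reach-Avoid Games in Convex Domains: Approximability With and Without Inactive Pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a planar reach-avoid game with a straight target line, Yan, Shi and Zhong assign coalitions of one or two pursuers to evaders by a 0-1 program. We ask how well this program can be solved when its data come from actual positions of the players. The answer depends on the inactive pursuers, which are the unique nearest pursuer to no point of the target line and do not affect the barrier of the team. If there are none, the program is NP-hard but has a polynomial-time approximation scheme. If they are allowed, it is NP-hard to distinguish deployments in which all evaders can be assigned from those in which a fixed fraction must be left out. These results hold in every convex domain and for every rational speed ratio with faster pursuers.

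**Index Terms:** Reach-avoid games; Task assignment; Barriers; Approximation schemes; Hardness of approximation

## I. Introduction

This paper concerns the computational cost of defending a line segment against many intruders. A team of evaders tries to cross the segment, and a team of faster pursuers tries to capture them first. The joint state space is too large for the classical methods of differential games [2]. The usual remedy is to solve small subgames and combine their outcomes by a matching [3].

Yan, Shi and Zhong [1] carried this out for identical pursuers and identical evaders in a convex domain. They showed that the barrier of a coalition depends only on its *active* members, and that two pursuers suffice against any evader that can be intercepted. They then wrote the best assignment as a 0-1 program of polynomial size. Remark 8 of [1] calls this program a P-problem, but no polynomial algorithm is given.

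Later work treats the table of winning coalitions as a free input. In that form, coalition matching is NP-hard and APX-complete [4], and hardness of the abstract problem is also invoked in [5], [6]. The best published guarantee that we know in the plane is $3/4-\varepsilon$, obtained by Zhao and Ji [7] through set packing (see [8]). These results do not settle the complexity of the program in [1]. Its table has cubically many entries but is determined by two coordinates per player, so almost no abstract table can occur.

The contributions of this paper are the following. First, the program is NP-hard for actual positions, even if every pursuer is active (Theorem 1). Second, if every pursuer is active, it can be approximated within $1-\varepsilon$ in polynomial time for each fixed $\varepsilon>0$ (Theorem 2). Third, for general teams no such scheme exists unless P = NP (Theorem 3). Thus the pursuers that may be ignored against one evader are the obstacle to approximation against many.

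Section II states the problems, and Section III collects preliminaries. Section IV treats teams of active pursuers. Section V prepares a form of satisfiability, which Section VI embeds in the game. Section VII concludes.

## II. Problem Statement

### A. Multiplayer Reach-Avoid Games

The target line $\mathcal T=[0,l]\times\{0\}$ splits a bounded convex domain $\Omega$ into a target region and a play region $\Omega_{\rm play}$, the latter lying below $\mathcal T$. There are $N_p$ pursuers in $\Omega$ and $N_e$ evaders in $\Omega_{\rm play}$, at distinct points. We identify a player with its initial position. Players have simple motion, capture is point capture, and the ratio of evader speed to pursuer speed is $\alpha\in(0,1)$.

By [1] (see also [7, Lemma 2]), an evader $E$ wins against a coalition $S$ exactly when

$$\text{some }\mathbf p\in\mathcal T\text{ satisfies }\|\mathbf p-E\|<\alpha\|\mathbf p-P\|\text{ for all }P\in S.\tag{1}$$

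Otherwise we say that $S$ *intercepts* $E$. As in [1, Definition 9], the barrier is counted for the pursuers.

**Definition 1** (Full-Active Team [1]). A pursuer is *active* if it is strictly closer than every other pursuer to some point of $\mathcal T$. A team is *full-active* if all its members are active.

For example, pursuers stationed at distinct points of $\mathcal T$ form a full-active team.

### B. Task Assignment and Assumptions

An *assignment* gives disjoint intercepting coalitions of one or two pursuers to distinct evaders. The largest number of evaders in an assignment is denoted by $q$. This is the optimum of the program in [1, Theorem 5]. Reassignment during play and repeated captures are not considered.

**Assumption 1** (Input). The domain $\Omega$ and the rational numbers $l,\alpha$ are arbitrary but fixed. The input is the list of positions, with rational coordinates written in binary.

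Condition (1) can be decided in polynomial time by comparing roots of quadratics.

**Problem 1.** Can $q$ be computed, or approximated arbitrarily well, in polynomial time? Does the answer change for full-active teams?

## III. Preliminaries

### A. Diagrams

We first replace Apollonius circles by segments, using a version of the lifting map for Voronoi diagrams [9].

**Definition 2** (Diagram). A *diagram* is a finite set of distinct rational points of the plane, each blue or red. A set of one or two blue points *supports* a red point if its convex hull meets the closed vertical ray going down from that red point.

**Lemma 1** (Realization). From a diagram one can compute in polynomial time a deployment in $\Omega_{\rm play}$, with a pursuer for each blue point and an evader for each red point, in which a coalition of size at most two intercepts an evader exactly when it supports it. If the blue points lie on the graph of a strictly convex function, the team is full-active.

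*Proof:* Scale the diagram so that its points $(s,h)$ have integer coordinates of absolute value at most $K\ge1$. By convexity, we may translate and rescale the game so that $\mathcal T\supset[-2,2]\times\{0\}$ and $\Omega_{\rm play}$ contains the open lower half-disc of radius 2. Put

$$\beta=\alpha^{-2}-1,\qquad \eta=\frac1{8K^2},\qquad \delta=\frac{\alpha^2(1-\alpha^2)}{100K^5}.$$

Place the players below the axis as follows.

- A blue point gives a pursuer with abscissa $s/(2K)$ and squared norm $1+\delta\tilde h$, where $\tilde h\in(h-\eta,h)$.
- A red point gives an evader with abscissa $\alpha^2s/(2K)$ and squared norm $\alpha^2(1+\delta\tilde h)$, where $\tilde h\in(h,h+\eta)$.

Suitable rational ordinates are found by bisection. The positions are distinct and lie in the half-disc. For $\mathbf p=(K\delta\lambda,0)$, expansion gives

$$\|\mathbf p-P\|^2-\alpha^{-2}\|\mathbf p-E\|^2=\delta\big[\tilde h_P-\tilde h_E-\lambda(s_P-s_E)-\beta K^2\delta\lambda^2\big].\tag{2}$$

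If $S$ supports $E$, some convex combination of the brackets for $P\in S$ is negative for every $\lambda$. Hence (1) fails.

If $S$ does not support $E$, there is a $\lambda$ with $|\lambda|\le3K$ and

$$h_P-h_E-\lambda(s_P-s_E)\ge 1/(2K)\quad\text{for all }P\in S.$$

Indeed, take $\lambda=\pm3K$ if $S$ lies strictly on one side of the vertical line through $E$, and $\lambda=0$ if $S$ lies on that line. In the remaining case take the slope of the segment spanned by $S$. The left side is then a positive fraction with denominator at most $2K$. Now $\mathbf p\in\mathcal T$, $2\eta\le1/(4K)$ and $\beta K^2\delta\lambda^2<1/(4K)$. So (2) is positive for all $P\in S$, and (1) holds.

Finally, the pursuer nearest to $\mathbf p$ minimizes $\tilde h-\lambda s$. On a strictly convex chain, consecutive edge slopes differ by at least $2\eta$. At an inner vertex take $\lambda$ to be their mean. At the first or last vertex take the adjacent slope minus or plus 1. That vertex minimizes $h-\lambda s$ with margin at least $\eta$, so its pursuer is active. ∎

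### B. Known Results

The following facts are used only in Section V. Write $\Delta_vf(z)=f(z+v)-f(z)$. Random variables are uniform and independent. The distance between two functions is the fraction of points where they differ.

**Fact 1** (Local Tests). There is an absolute constant $c_0$ with these properties, where $p$ is prime.

(a) [10] Let $p\ge c_0e^3$ and $f:\mathbb F_p^k\to\mathbb F_p$. For $h,u\in\mathbb F_p^k$, let $g_{h,u}$ be a univariate polynomial of degree at most $e$. If $\Pr[g_{h,u}(t)\ne f(u+th)]=\delta$, then $f$ is within $c_0\delta$ of a polynomial of total degree at most $e$.

(b) [11] If $p\ge c_0$, $f:\mathbb F_p^k\to\mathbb F_p$ and $\Pr[\Delta_v^6f(z)\neq0]=\delta$, then $f$ is within $c_0\delta$ of a polynomial of total degree at most 5.

(c) [12] If $f:\mathbb F_2^k\to\mathbb F_2$ and $\Pr[\Delta_v\Delta_{v'}f(z)\ne0]=\delta$, then $f$ is within $c_0\delta$ of an affine function.

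Part (c) is the linearity test applied to $v\mapsto\Delta_vf(z)$ for the best $z$.

**Fact 2** (Monotone Expanders [13]). There are constants $d_0$ and $c_1>0$ such that, for all large $n$, one can construct in polynomial time strictly increasing partial maps $g_1,\dots,g_{d_0}$ of $\{1,\dots,n\}$ satisfying $|\bigcup_kg_k(S)|\ge(1+c_1)|S|$ whenever $|S|\le n/2$.

## IV. Full-Active Pursuit Teams

### A. Exact Assignment

**Theorem 1** (NP-Hardness). Deciding whether $q=N_e$ is NP-complete, even for full-active teams.

*Proof:* Membership in NP is clear. We reduce from Numerical Matching with Target Sums [14, SP17]. Given positive integers $a_i,b_j,c_k$, $1\le i,j,k\le n$, with $\sum a_i+\sum b_j=\sum c_k$, it asks for a partition into triples with $a_i+b_j=c_k$. By the sum condition, one may equally require $a_i+b_j\le c_k$.

Put $a_i'=4na_i+i$, $b_j'=4nb_j+j$ and $c_k'=4nc_k+2n+k$. Each list now has distinct entries, and $a_i'+b_j'\le c_k'$ exactly when $a_i+b_j\le c_k$. Let $W=1+\max a_i'b_j'$. Place blue points on $y=x^2$ at the abscissas $-(W+a_i')$ and $W+b_j'$. Place red points at $(0,W^2+Wc_k'+W-1)$.

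A supporting set needs a point on each side of $x=0$. Its chord crosses that line at height $W^2+W(a_i'+b_j')+a_i'b_j'$. It therefore supports red point $k$ exactly when $a_i'+b_j'\le c_k'$. Lemma 1 completes the reduction. ∎

### B. Windows

Let the team be full-active, and write $n=N_p$. Of two pursuers with the same abscissa, at least one is inactive. So we may number the pursuers $1,\dots,n$ by strictly increasing abscissa. Intervals below are intervals of indices. Evaders not intercepted by the whole team are discarded.

**Lemma 2** (Windows). For each evader $E$ one can compute indices $a,b$ with $a\le b+1$ such that:

(i) a single pursuer intercepts $E$ exactly when it lies in $[a,b]$;

(ii) if $i<j$ intercept $E$ together but not alone, then $i<a\le j$ and $i\le b<j$, and $\{i',j'\}$ intercepts $E$ for all $i'\in[i,b]$ and $j'\in[a,j]$.

*Proof:* Put $d_i(x)=\|(x,0)-P_i\|^2$ and $e(x)=\alpha^{-2}\|(x,0)-E\|^2$. The function $d_i-d_{i+1}$ is affine and increasing; call its zero $c_i$. Choose $x_i\in[0,l]$ at which pursuer $i$ is the unique nearest one. Then $x_1<c_1<x_2<\dots<c_{n-1}<x_n$. Hence, for each $x$, the sequence $d_i(x)$ first decreases and then increases, and

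$$I(x)=\{i:d_i(x)\le e(x)\}$$

is an interval. By (1), a coalition intercepts $E$ exactly when it meets $I(x)$ for every $x\in[0,l]$. In particular, these intervals are nonempty.

Let $a$ be their largest left endpoint and $b$ their smallest right endpoint. Both are found by testing initial and final segments of the team. Part (i) is immediate.

In (ii), the pair meets every interval, so $i\le b$ and $j\ge a$. Part (i) then gives $i<a$ and $j>b$. An interval $I(x)$ containing $i$ contains $[i,b]$, and one containing $j$ contains $[a,j]$. This proves (ii).

Suppose that $b<u<a$ for an index $u$. Choose $x,x'$ with $\max I(x)=b$ and $\min I(x')=a$. Then $x<c_b<x_u<c_{a-1}<x'$. The convex function $e-d_u$ is negative at $x$ and $x'$, hence at $x_u$. Thus $I(x_u)$ is empty, a contradiction. ∎

We call $a$ the *anchor* of $E$. A *plan* for $E$ is either the single window $[a,b]$, if it is nonempty, or two windows $[i,b]$ and $[a,j]$ as in (ii). Any choice of one pursuer from each window of a plan intercepts $E$. Every window contains $a$ or $a-1$.

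### C. Approximation Scheme

**Lemma 3** (Additive Approximation). For each fixed integer $k\ge4$, an assignment of size at least $q-10n/k$ can be found in polynomial time for a full-active team.

*Proof:* If $n<k^{3k}$, use exhaustive search. Otherwise run the following procedure for each $s\in\{1,k^3,\dots,k^{3(k-1)}\}$ and keep the best result.

Cut the team into consecutive *blocks* of $ks$ pursuers, and group these into *sections* of $k$ blocks. The last block and section may be shorter. There are $t\le2n/(k^2s)$ sections. Each evader belongs to the block containing its anchor.

An *option* for an evader is a plan together with one of two choices for each window:

- name a pursuer lying both in the window and in the evader's block;
- send the window to a section contained in it.

A *schedule* selects at most one option per evader, names no pursuer twice, and gives each section a load no larger than its size. The load counts the pursuers named in the section and the windows sent to it. A schedule yields an assignment of the same size, because a window sent to a section can use any remaining pursuer there.

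*Step 1: a large schedule exists.* Take an optimal assignment with inclusion-minimal coalitions, and its plans. There are at most $n$ windows, each served by its own pursuer. For some $s$, at most $n/k$ windows have size in $(s,k^3s]$. Drop their evaders. Call a remaining window *short* if its size is at most $s$, and *long* otherwise.

If a short window is served from outside the evader's block, its pursuer is one of the $2s$ pursuers nearest to some block boundary. Drop these evaders too, at most $2n/k$ of them.

Shrink each short window to the pursuer serving it. Shrink each long window to the union of the sections it contains. The latter loses fewer than $k^2s$ pursuers at each end and keeps at least $k^3s/2$.

Consider any family of shrunken windows and a maximal interval $J$ of its union. If $J$ contains no long window of the family, it contains at most $|J|$ of the family's windows. Otherwise $|J|\ge k^3s/2$, and it contains at most $|J|+2k^2s\le(1+4/k)|J|$ of them. By the deficiency form of Hall's theorem, all but $4n/k$ shrunken windows can be matched to distinct pursuers. Dropping the evaders with unmatched windows leaves a schedule of size at least $q-7n/k$.

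*Step 2: a linear relaxation.* A *pattern* of a block is a set of options for distinct evaders of that block, each option naming at least one pursuer, with no pursuer named twice. A pattern has at most $ks$ options, so there are polynomially many.

Each block chooses a probability distribution $(y_C)$ on its patterns. Conditional on $C$, each evader $E$ of the block outside $C$ chooses a distribution on the options that name no pursuer, with "no option" also allowed. This is expressed by variables $z_{C,E,o}\ge0$ with $\sum_oz_{C,E,o}=y_C$. Maximize the expected number of selected options, subject to the $t$ bounds on expected load. This linear program has polynomial size, and every schedule is feasible for it.

*Step 3: rounding.* We use a standard property of vertices, as in [15]. If $G$ groups each choose a distribution, subject to $t$ further linear inequalities, a vertex has at most $G+t$ nonzero coordinates. So all but $t$ groups choose deterministically.

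Delete the patterns with $y_C=0$, freeze the conditional distributions, and reoptimize $y$ to a vertex. In the at most $t$ blocks that remain random, discard the options belonging to patterns. This increases no load and loses at most $tks\le2n/k$.

Every block now has a fixed pattern, possibly empty, and each evader outside these patterns has a marginal distribution. Reoptimize these distributions to a vertex, and drop the at most $t\le n/k$ evaders that remain random. The result is a schedule. For the value of $s$ in Step 1, its size is at least $q-10n/k$. ∎

The error $10n/k$ may exceed $q$. The next algorithm removes this defect.

**Algorithm 1** (Assignment for Full-Active Teams).

1. Compute the anchors and put $k=\lceil20/\varepsilon\rceil$.
2. For each interval $J$ of pursuers, apply Lemma 3 to the subteam $J$ and the evaders whose anchors lie in $J$. Let $w(J)$ be the size obtained.
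3. By dynamic programming, choose disjoint intervals with largest total $w$. Output the union of their assignments.

**Theorem 2** (Approximation Scheme). For each fixed $\varepsilon\in(0,1)$ and every full-active team, Algorithm 1 runs in polynomial time and returns an assignment of size at least $(1-\varepsilon)q$.

*Proof:* Subteams of a full-active team are full-active, and disjoint intervals use disjoint sets of players. So the algorithm is well defined and returns an assignment.

Among optimal assignments, take one that minimizes $\sum|i-a+\frac12|$. Here $i$ runs over the assigned pursuers, and $a$ is the anchor of the evader of $i$. Its coalitions are inclusion-minimal. If $i\ge a$, Lemma 2 lets an unused pursuer in $[a,i)$ replace $i$ at lower cost. If $i<a$, the same holds for $(i,a-1]$. So all these pursuers are used. Every coalition has a member $i\ge a$, and therefore each coalition lies, together with its anchor, in one maximal interval of used pursuers.

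Let $q_J$ evaders be served in such an interval $J$. Then $|J|\le2q_J$, and Lemma 3 gives $w(J)\ge(1-20/k)q_J$. Summing over these intervals proves the claim. ∎

**Remark 1.** For a team with $r$ inactive pursuers, ignoring them gives an assignment of size at least $(1-\varepsilon)(q-r)$.

## V. Ordered Formulas

The construction in Section VI connects variables to clauses only through a bounded number of order-preserving matchings. We therefore need hard formulas of this shape. Their incidence graphs are the $d$-monotone graphs of [16]. Only the statement of Lemma 6 is used later.

**Definition 3** (Ordered Formula). Number the variables and clauses of a CNF formula, and write $(i,j)$ for an occurrence of variable $i$ in clause $j$. The formula is *$d$-ordered* if its occurrences have colors in $\{1,\dots,d\}$ such that distinct occurrences $(i,j),(i',j')$ of one color satisfy $(i-i')(j-j')>0$. It is *normal* if each variable occurs twice positively and once negatively, with the negative occurrence having the smallest of the three colors.

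The proof rearranges known components of probabilistically checkable proofs. These are the zero test of Ben-Sasson and Sudan [17] in the form of [18], the encoding of univariate polynomials by forms of constant degree from [19], the Hadamard verifier of [10], and degree reduction by expanders [20] in the monotone form of [21].

Throughout, $\Phi$ is a 3-SAT formula with at most $n$ variables and clauses, with three distinct variables per clause and $n$ large. A *gap reduction* turns $\Phi$ into a list of constraints in polynomial time. If $\Phi$ is satisfiable, so is the list. Otherwise every choice of values violates at least an absolute constant fraction of the list.

### A. Triangular Systems

A *grid* of dimension $r$ is a set $X=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$. A map $\varphi:X\to X$ is *triangular* if each $\varphi(x)_j-x_j$ depends only on $x_1,\dots,x_{j-1}$. Such maps form a group of bijections.

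A *triangular system* of arity $a$ has a set $\Sigma$ of seeds and triangular maps $\varphi_{\sigma,1},\dots,\varphi_{\sigma,a}$ for each $\sigma\in\Sigma$. Its unknown is a table $f$ on $X$. For each $(\sigma,x)$ it has one constraint, a predicate of the values $f(\varphi_{\sigma,i}(x))$. Changing $f$ on a fraction $\delta$ of $X$ affects at most a fraction $a\delta$ of the constraints.

**Lemma 4** (Large Alphabet). There is a gap reduction to triangular systems of constant arity and dimension $O(\log n/\log\log n)$, with values in $\mathbb F_p^6$ for a prime $p=(\log n)^{O(1)}$. The predicates have Boolean circuits of size $(\log p)^{O(1)}$.

*Proof:* Put $L=\lceil\log_2n\rceil$, $m=\lceil\log n/\log L\rceil$ and $\rho=\lceil\sqrt L\rceil$. Take a prime $p\in[L^9,2L^9]$, and let $\mathbb F=\mathbb F_p$ and $H=\{0,\dots,L-1\}$. Label the clauses by points of $H^m$, and likewise the variables. Let $e_1,e_2,e_3$ be the Lagrange quadratics for the nodes $1,2,3$. Their sum is 1.

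Interpolate a polynomial $\Psi(x,x',\xi,\xi')$, of degree below $L$ in each coordinate of $w=(x,x')\in\mathbb F^{2m}$, from the following values on $H^{2m}$. If $x'$ is the $i$th variable of clause $x$, and the value $s\in\{0,1\}$ makes its literal true, then $\Psi=e_i(\xi)(\xi'-s)$. Otherwise $\Psi=0$. Since some $e_i(\xi)$ is always nonzero, $\Phi$ is satisfiable exactly when there are functions $A,B:H^m\to\mathbb F$ with

$$\Psi(x,x',A(x),B(x'))=0\quad\text{on }H^{2m}.\tag{3}$$

Define the vector $Z(w)$ by $Z_j(w)=\prod_{c\in H}(w_j-c)$, and put $\zeta(t)=(t^{i\rho^j})_{0\le i<\rho,\,0\le j<5}$. The grid consists of the points

$$(h,u,z)\in\mathbb F^{4m}\times\mathbb F^{4m}\times\mathbb F^{5\rho},\qquad u=(w,y),$$

with coordinates in this order. The table has six components $A,B,Q,A^*,B^*,Q^*$. A seed consists of $t\in\mathbb F$ and the independent shifts used below. The constraint at $(h,u,z)$ requires all of the following, for each $f\in\{A,B,Q\}$:

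1. $f(h+h',u,z+z')=f(h,u,z)$.
2. $\Delta_v^6f^*(h,u,z)=0$, where differences act on $z$.
3. $\Delta_{\zeta(t)}^5f^*(h,u,z)=f(h,u+th,z)$.
4. $A$ is unchanged by a shift of $x'$, and $B$ by a shift of $x$.
5. $Q(h,(w,y+Z(w)),z)-Q(h,u,z)=\Psi(w,A(h,u,z),B(h,u,z))$.

All queries are triangular. The grid and seed set have size $p^{O(m+\rho)}=n^{O(1)}$. Each predicate consists of a constant number of equations of constant degree in the values read.

Suppose (3) holds, and extend $A,B$ to polynomials of degree at most $mL$. Successive division writes the left side of (3) as $\sum_jZ_j(w)Q_j(w)$, where $Q=\sum_jy_jQ_j$ has degree at most $5mL<\rho^5$. Conditions 1, 4 and 5 hold. In $f(u+th)$, replace each power $t^e$ by the product of the five coordinates of $z$ indexed by the base-$\rho$ digits of $e$. This gives a form $G$ of degree 5 with $G(\zeta(t))=f(u+th)$. Since $\Delta_v^5G=120\,G(v)$, the choice $f^*=G/120$ satisfies conditions 2 and 3.

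Conversely, let a table violate a fraction $\delta$ of the constraints. We modify it three times, each time on a fraction $O(\delta)$ of the grid. By condition 1 and averaging, make $A,B,Q$ depend only on $u$. By condition 2 and Fact 1(b), applied for each $(h,u)$, make every $f^*$ a polynomial of degree at most 5 in $z$. The left side of condition 3 is then independent of $z$ and has degree at most $5\rho^5$ in $t$. By Fact 1(a), make $A,B,Q$ polynomials of degree at most $5\rho^5$.

Conditions 4 and 5 are now polynomial equations of degree $O(L\rho^5)<p/2$ that hold with probability $1-O(\delta)$. If $\delta$ is below an absolute constant, the Schwartz–Zippel lemma shows that they are identities. Setting $y=0$ and $w\in H^{2m}$, where $Z(w)=0$, gives (3). ∎

**Lemma 5** (Boolean Alphabet). There is a gap reduction to triangular systems of constant arity and dimension $O(\log n/\log\log n)$ with values in $\mathbb F_2$.

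*Proof:* Start from Lemma 4, and code symbols by bit strings so that every string represents a symbol. Add a bit for each gate of the circuit. Constraint $(\sigma,x)$ becomes a system of quadratic equations in $\omega\in\mathbb F_2^\nu$, with $\nu=(\log\log n)^{O(1)}$, whose first $a$ blocks code the symbols read. Since $\omega_i^2=\omega_i$, these equations are affine in the matrix $W=\omega\omega^{\mathsf T}$.

The new grid consists of the points $(\sigma,x,Y)\in\mathbb Z_{|\Sigma|}\times X\times\mathbb F_2^{\nu\times\nu}$. For a table $\pi$, put $R(C)=\pi(\sigma,x,Y+C)-\pi(\sigma,x,Y)$. The seed supplies the random choices in the following conditions, all of which are required:

1. $\Delta_C\Delta_{C'}\pi=0$ for random $C,C'$, with differences acting on $Y$.
2. $R(vv'^{\mathsf T})=R(\operatorname{diag}v)\,R(\operatorname{diag}v')$ for random $v,v'$.
3. $R(C)=c$, where $\langle C,W\rangle=c$ is the sum of a random subset of the equations of $(\sigma,x)$.
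4. For random $i,i'$ and a random shift $\sigma'$ of $\sigma$, put $x'=\varphi_{\sigma',i'}^{-1}\varphi_{\sigma,i}(x)$. A random parity of block $i$ at $(\sigma,x)$ equals the same parity of block $i'$ at $(\sigma',x')$. Both are read by $R$ at diagonal matrices.

The queries are triangular, the size is polynomial, and the dimension grows by $1+\nu^2$. A solution of the old system gives the solution $\pi=\langle W_{\sigma,x},Y\rangle$.

Let $\pi$ violate a fraction $\delta$ of the constraints. By Fact 1(c), we may make it affine in $Y$ at a cost $O(\delta)$. Let $W_{\sigma,x}$ be its linear part and $\omega_{\sigma,x}$ the diagonal of that matrix. Condition 2 fails with probability at least $1/4$ if $W\ne\omega\omega^{\mathsf T}$. Conditions 3 and 4 detect a false equation or unequal blocks with probability $1/2$.

Thus, with probability $1-O(\delta)$, the blocks of $\omega_{\sigma,x}$ satisfy the old predicate and the blocks compared in condition 4 agree. Since $(\sigma',i')$ is independent of $(\sigma,x,i)$, we can fix it so that this bound persists. Define $f(v)$ by block $i'$ of $\omega$ at $(\sigma',\varphi_{\sigma',i'}^{-1}(v))$. By a union bound over $i$, the table $f$ violates a fraction $O(\delta)$ of the old constraints. ∎

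### B. From Grids to Orders

**Lemma 6** (Ordered Formulas). For an absolute constant $d$, there is a gap reduction to normal $d$-ordered formulas, with the numbering and colors supplied.

*Proof:* Start from Lemma 5, and identify $X$ with the integer box $\prod_j[0,n_j)$. Define the integer boxes $Y=\prod_j[0,(r+1)n_j)$ and $O=\prod_j[0,rn_j)$. Then $|Y|=(r+1)^r|X|$ is polynomial and $|Y|\le3|O|$. For $o\in O$, reduction $y\mapsto\bar y$ modulo the $n_j$ is a bijection from $o+X\subset Y$ to $X$.

For $x\in X$ and $y\in x+O$, let $\psi_{\sigma,x,i}(y)$ be the point of $(y-x)+X$ that reduces to $\varphi_{\sigma,i}(\bar y)$. Explicitly,

$$\psi_{\sigma,x,i}(y)_j=y_j-x_j+\big((x_j+b_j)\bmod n_j\big),\qquad b_j=\varphi_{\sigma,i}(\bar y)_j-\bar y_j .$$

The residue $b_j$ depends only on $y_1,\dots,y_{j-1}$. Hence $\psi_{\sigma,x,i}$ is strictly increasing in lexicographic order.

Let $I=\Sigma\times X\times\{1,\dots,a\}$, and order all products lexicographically. Take Boolean variables indexed by $I\times Y$, and the maps $g_k$ of Fact 2 on $I$. List first the main constraints and then the equalities:

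- The *main constraint* $(\sigma,x,y)$, for $y\in x+O$, applies the predicate of $(\sigma,\bar y)$ to the variables $((\sigma,x,i),\psi_{\sigma,x,i}(y))$, $1\le i\le a$.
- The *equality* $(k,\iota,y)$ equates the variables $(\iota,y)$ and $(g_k(\iota),y)$, whenever $g_k(\iota)$ is defined and differs from $\iota$.

Color an occurrence in a main constraint by $i$, and one in an equality by $k$ and its side. Each color class is strictly increasing. There are $O(|I||Y|)$ constraints, of which at least $|I||Y|/(3a)$ are main constraints. A solution $f$ of the triangular system gives the solution $(\iota,y)\mapsto f(\bar y)$.

Now let $\Phi$ be unsatisfiable, and take any values. Let $F(y)$ be the majority value over $\iota$, and let $\mu$ count the variables that disagree with their majority. By Fact 2, at least $c_1\mu$ equalities fail. For fixed $o=y-x$, the main constraints evaluated on $F$ are a copy of the triangular system on $o+X$. So $F$ violates a constant fraction of them. Each variable occurs in at most one main constraint, so the actual values repair at most $\mu$ of these violations. Whatever $\mu$ is, a constant fraction of all constraints fails.

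Replace each constraint by consecutive clauses, one for each forbidden pattern, and refine the colors by the pattern. Next replace each variable $v$ by consecutive copies $v_1,\dots,v_t$, one per occurrence; $t$ is at most the number of colors. Append the clauses $\neg v_i\vee v_{i+1}$, with cyclic indices, in the order of $(v,i)$. Give their occurrences new colors determined by $i$ and the sign.

These steps keep the formula ordered with boundedly many colors. They keep a constant gap, because unequal copies of $v$ violate a new clause and affect only $t$ old clauses. Each variable now occurs three times, with both signs. Negate variables so that the positive sign occurs twice, split each color by sign, and number the negative colors first. ∎

## VI. General Pursuit Teams

Fix a normal $d$-ordered formula with at most $N$ variables and at most $N$ clauses. We turn it into a diagram.

### A. Sites and Links

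Put $M=2d+2$ and $Z=2M^2N^2$. Variable $i$ has a *site* at $(MNi,M^2Ni)$, and clause $j$ has a site at $(Z+j,Mj)$.

For an occurrence $(i,j)$ of color $\tau$, draw the line of slope $2\tau$ through the variable and the line of slope $2\tau+1$ through the clause. Put a *relay site* at their intersection. The segments joining the relay to the variable and to the clause are *links*. The sites form $d+2$ *tracks*: the variables, the clauses, and the relays of each color.

**Lemma 7** (Layout).

(i) Sites are integer points with distinct abscissas, and different tracks occupy disjoint intervals of abscissas.

(ii) Links of equal slope have distinct integer intercepts.

(iii) If a link ends at a site $u$, every site to the right of $u$ on its track lies at least 1 above the line of the link.

*Proof:* With $m=2\tau$, the two links of an occurrence have intercepts

$$b=(M-m)MNi,\qquad b'=(M-m-1)j-(m+1)Z.$$

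The relay has abscissa $b-b'\in((m+1)Z,(m+2)Z)$. Variables have abscissas in $(0,Z)$, and clauses in $(Z,2Z)$. From one occurrence to a later one of the same color, $b$ increases by at least $2MN$, and $b'$ increases by an integer in $[1,MN)$. This proves (i), (ii), and (iii) for relays. The other two tracks lie on lines of slope $M$, which exceeds the slope of every link. ∎

We now use the AND/OR orientations of constraint logic [22]. Award each link to one of its two ends. A clause or relay is *content* if it receives a link. A variable is content if it receives its negative link or both its positive links.

**Lemma 8** (Awards). If the formula is satisfiable, all sites can be made content. If all but $k$ sites are content, some truth values violate at most $3k$ clauses.

*Proof:* Given satisfying values, award both links of a true literal in the direction of the clause, and both links of a false literal in the direction of the variable. Every site is content.

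Conversely, make a variable true exactly when it receives its negative link. A content clause receives a link from some relay. If that relay is content, it receives the link from its variable. If the variable is content too, the literal is true. A site that is not content spoils this argument for at most three clauses. ∎

### B. The Diagram

Let $K\ge100M$ be an integer bounding the absolute values of all site coordinates and link intercepts. Put $D=K^3$ and $\epsilon=1/(20M)$. The *$m$-height* of a point $(x,y)$ is $y-mx$.

*Depots.* A link of slope $m$ and intercept $b$ receives two blue points of abscissa $b-D$. Its *key* has $m$-height $b^2/(2D)$, and its *spare* has $m$-height 1. The keys and spares of all links of slope $m$ form *depot $m$*. All depots lie far to the left of the sites.

*Red points.* For each end $u$ of each link, we define below a *guide*, which is a line through the key of the link. Put a red point on this guide, at abscissa $1/2$ less than that of $u$. We regard it as belonging to $u$, and its *slope* is the slope of the link.

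*Clauses and relays.* At such a site $u$ with $r$ links, all guides pass through $u$. Put blue points at $u-(0,g\epsilon)$ for $0\le g<r$.

*Variables.* At a variable site $u$, the guides of the negative link and of the first positive link pass through $u$. Let $u^+$ be the point of the negative guide whose abscissa exceeds that of $u$ by $\epsilon$. The guide of the second positive link passes through $u^+$. Put blue points at $u$, $u^+$ and $u^-=u-(0,(M+1)\epsilon)$.

Consider the line through the key of a link $(m,b)$ and a point of abscissa $x_0$ and $m$-height $b+\theta$, where $|x_0|\le K+1$ and $|\theta|\le1/10$. Its slope is $m+\sigma$, where

$$\sigma=\frac{b+\theta-b^2/(2D)}{D+x_0-b},\qquad\text{and hence}\qquad|D\sigma-b|<\tfrac14.\tag{4}$$

This applies to the guides through $u$, with $\theta=0$. It then applies to the guide through $u^+$, with $|\theta|\le M\epsilon$. In particular, the slope of each positive guide of a variable exceeds that of its negative guide by an amount in $[1,M]$. The blue points of a variable are therefore placed as follows.

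| Guide | $u$ | $u^+$ | $u^-$ |
|---|---|---|---|
| negative | on | on | below |
| first positive | on | below | below |
| second positive | above | on | below |

At every site, a blue point below a guide of that site is below it by an amount in $[\epsilon,1/10]$. All the points constructed are distinct. No blue point has the abscissa of a red point, so a supporting set consists of a *left point* and a *right point*. The right point belongs to the red point's site or to a site further right.

**Lemma 9** (Supporting Pairs). Take a red point of slope $m$ and a blue point $z$ to its right, belonging to a site on the same track. Among the depots $m'\le m$, the points that support the red point together with $z$ are:

(i) all of depot $m$ and no others, if $z$ is at the same site and below the guide;

(ii) only the key of the link, if $z$ is at the same site and on the guide;

(iii) none, in all other cases.

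*Proof:* Let $b$ be the intercept of the link. By (4), another key of depot $m$, with integer intercept $b'\neq b$, lies above the guide by

$$\frac{b'-b}{D}\Big(\frac{b'-b}2+b-D\sigma\Big)>0.$$

Over the depots, the $m$-height of the guide has absolute value less than $1/2$. Thus all points of depot $m$ lie between 0 and 2 above the guide, and only the link's own key lies on it. A point of a depot $m'<m$ has $m$-height at least $D-K$, so it lies more than $D/2$ above the guide.

Let $\ell$ be the line through the red point and $z$. A depot point completes a supporting pair exactly when it lies on or below $\ell$. Its horizontal distance from the red point is between $D/2$ and $2D$.

In case (i), the horizontal distance from the red point to $z$ is between $1/2$ and 1. Over the depots, $\ell$ therefore lies above the guide by at least $\epsilon D/2>2$ and at most $2D/5$. In case (ii), $\ell$ is the guide.

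In case (iii), $z$ is above the guide. For a later site this follows from Lemma 7(iii), since $z$ has $m$-height at least $b+9/10$, while the guide there has $m$-height at most $b+1/5$. So $\ell$ passes strictly below the guide over the depots. ∎

### C. Hardness of Approximation

The diagram has many supporting pairs besides those in Lemma 9. A counting argument shows that a nearly complete assignment can use few of them.

**Theorem 3** (No Approximation Scheme). There is an absolute constant $\gamma>0$ such that, for every $\Omega$ and $\alpha$ as in Assumption 1, it is NP-hard to distinguish deployments with $q=N_e$ from deployments with $q\le(1-\gamma)N_e$. This holds with $N_p=2N_e$ and all players in $\Omega_{\rm play}$.

*Proof:* Apply Lemma 6, the construction above, and Lemma 1. Each site has equally many red and blue points. For each $m$, depot $m$ has as many points as there are red points of slope $m$. Hence there are $N_e$ blue points at sites and $N_e$ in depots.

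Suppose the formula is satisfiable, and make all sites content. At each site, match the red points to the blue points so that every partner is on or below the guide, and is on it only if the site receives the link.

- At a clause or relay, give $u$ to a link that the site receives.
- At a variable receiving its negative link, give the three rows of the table $u,u^+,u^-$.
- At any other variable, give them $u^-,u,u^+$.

Give the key of each link to the receiving end and the spare to the other end. By Lemma 9 this is an assignment, so $q=N_e$.

Conversely, take an assignment that omits $k$ red points. Every assigned red point uses a site point on its right, so at most $k$ also use a site point on their left.

Fix a track. That track and those to its right contain equally many red and blue points. All but at most $k$ of these red points use right points among these blue points. So at most $k$ red points from earlier tracks use right points there. Summing over the tracks, at most $(d+2)k$ red points use a right point on another track.

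Call a red point *regular* if it is assigned a left point in a depot and a right point on its own track. At most $k'=(d+4)k$ red points are not regular. By Lemma 9, a regular point of slope $m$ uses a depot $m'\ge m$.

For each $m$, all but at most $k'$ points of the depots $m'\ge m$ are therefore taken by regular points of slope at least $m$. So at most $k'$ regular points of smaller slope use depot $m$. Call a regular point *clean* if it uses the depot of its own slope. There are $2d$ slopes, so at most $(2d+1)k'$ red points are not clean.

By Lemma 9, a clean point uses a right point at its own site, on or below its guide. If that point is on the guide, the clean point also uses the key of its link. Award each link to the end whose red point uses its key, and arbitrarily if neither does.

A site whose red points are all clean is then content, since these points use all its blue points. At a clause or relay, one of them uses $u$, which lies on its guide. At a variable, either the negative point uses $u$ or $u^+$, or the table forces the two positive points to use $u$ and $u^+$, each on its guide.

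By Lemma 8, some truth values violate at most $3(2d+1)(d+4)k$ clauses. Let $\gamma_0$ be the gap in Lemma 6. There are four red points per occurrence, so there are at least $N_e/(4d)$ clauses. If the formula is unsatisfiable, then

$$k\ge\frac{\gamma_0}{12d(2d+1)(d+4)}\,N_e .$$

This proves the theorem. ∎

**Remark 2.** Theorem 3 also applies to any model containing this game, such as planar games that allow unequal speeds and nonnegative capture radii.

## VII. Conclusions and Future Work

### A. Conclusions

Unless P = NP, the assignment program of [1] cannot be solved in polynomial time, although it has polynomial size. For full-active teams, the guarantee $3/4-\varepsilon$ improves to $1-\varepsilon$, because the winning coalitions are described by windows. Inactive pursuers destroy this structure, and a constant loss becomes unavoidable for polynomial-time algorithms.

### B. Future Work

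The constant $\gamma$ is very small, and the best ratio for general teams remains undetermined. The exponent in the running time of Algorithm 1 grows rapidly with $1/\varepsilon$, so a practical scheme for full-active teams is still to be found. It is also open whether Theorem 2 extends to a planar target in three dimensions, where the active pursuers have no natural linear order.

## References

[1] R. Yan, Z. Shi, and Y. Zhong, "Task assignment for multiplayer reach-avoid games in convex domains via analytical barriers," arXiv:1904.02789, 2019.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] M. Chen, Z. Zhou, and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," arXiv:1909.11881, 2019.

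[5] R. Yan, X. Duan, R. Zou, X. He, Z. Shi, and F. Bullo, "Multiplayer homicidal chauffeur reach-avoid games: A pursuit enclosure function approach," arXiv:2311.02389, 2023.

[6] D. Shishika, J. Paulos, and V. Kumar, "Cooperative team strategies for multi-player perimeter-defense games," arXiv:1912.04342, 2019.

[7] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[8] M. Cygan, "Improved approximation for 3-dimensional matching via bounded pathwidth local search," in *Proc. FOCS*, 2013.

[9] H. Edelsbrunner and R. Seidel, "Voronoi diagrams and arrangements," *Discrete Comput. Geom.*, vol. 1, 1986.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[11] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Comput.*, vol. 25, 1996.

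[12] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[13] J. Bourgain and A. Yehudayoff, "Expansion in $SL_2(\mathbb R)$ and monotone expanders," *Geom. Funct. Anal.*, vol. 23, 2013.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[15] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[16] V. Dujmović, A. Sidiropoulos, and D. R. Wood, "Layouts of expander graphs," arXiv:1501.05020, 2015.

[17] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, 2008.

[18] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard, "Ideals, Macaulay bases, and PCPs," arXiv:2511.03703, 2025.

[19] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard, "A simple algebraic proof of the PCP theorem," arXiv:2608.17429, 2026.

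[20] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[21] Z. Dvir and A. Wigderson, "Monotone expanders: Constructions and applications," *Theory Comput.*, vol. 6, 2010.

[22] R. A. Hearn and E. D. Demaine, *Games, Puzzles, and Computation*. A K Peters, 2009.
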